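# A short proof of global convergence of gradient EM for truncated mixtures of two Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nagarajan, Panageas, Vaidya and Yu proposed a gradient version of EM for estimating the mean of a truncated, balanced mixture of two Gaussians, and stated a global iteration bound in dimension one. Their argument relies on the theory of perturbed gradient descent and on an earlier classification of the fixed points of EM. We give a short proof that uses neither. One hyperbolic identity shows that, under any truncation, the gradient equals $\lambda(\lambda^2-\mu^2)$ times a positive weight with explicit bounds. Convergence then follows from a scalar recursion. Our guarantee is deterministic, and it removes the logarithmic factor from the stated bound. We also identify two degenerate regimes in which that bound cannot hold as written, and our theorem gives a valid bound in both.

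## 1 Introduction

A sample is truncated when the chance of recording an observation depends on its value. We consider the mixture $\frac12\mathcal N(\mu,\sigma^2)+\frac12\mathcal N(-\mu,\sigma^2)$, of which only a fraction $\alpha$ survives truncation. The task is to recover $\mu$ up to sign, given a bound $|\mu|\le B$.

Without truncation, global convergence of population EM for this model is due to Xu, Hsu and Maleki [10] and to Daskalakis, Tzamos and Zampetakis [3]. The slowdown as $\mu\to0$ is quantified in [4, 9]. Balanov and Bendory [1] recently treated untruncated univariate mixtures with free weights. With truncation, Daskalakis, Gouleakis, Tzamos and Zampetakis [2] handled a single Gaussian. For two components in dimension one, Nagarajan and Panageas [7] proved almost sure convergence of EM with a local rate.

Our subject is the main theorem of Nagarajan, Panageas, Vaidya and Yu [8, Theorem 4.2]. (We follow the text of [8]; see [6] for the conference version.) Their rule, Gradient-Truncated EM, is gradient descent on the population negative log-likelihood $f$. The theorem states that, for $0<\epsilon\le\alpha^{-(B+1)}$ and $\Delta_f\ge f(\lambda_0)-f^*$, the rule comes within $\epsilon\sigma$ of $\pm\mu$ with probability $1-\delta$ in

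$$
\mathcal O\left(\frac{f(\lambda_0)-f^*}{\alpha^{2(B+1)}\epsilon^2}\,\log^4\frac{\Delta_f}{\alpha^{2(B+1)}\epsilon^2\delta}\right) \tag{1.1}
$$

iterations. As usual, the logarithm is understood to be at least $1$.

**Technical challenges.** The function $f$ is not convex, and the truncation is arbitrary. The proof in [8] bounds $f''$ and $f'''$ through a change-of-measure lemma. It then invokes the saddle-escape theorem of Jin et al. [5] and the fixed-point and stability lemmas of [7]. These tools produce an approximately stationary point. To conclude that this point is close to $\pm\mu$, one also needs a lower bound on $|f'|$, which [8] does not supply.

**Our results and techniques.** We prove the factorization

$$f'(\lambda)=\lambda(\lambda^2-\mu^2)\,w(\lambda),\qquad 0<m\le w(\lambda)\le M,$$

with explicit $m$ and $M$. This one formula locates the fixed points, gives a step size, and provides the missing lower bound. The remainder of the proof is an estimate of $m$ and $M$ and a contraction argument. No result from the papers above is used.

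**Theorem 1.1 (Informal statement).** *Let $\mu\neq0$. If the initial point is within $\epsilon\sigma$ of the origin, move it out to that distance. Then Gradient-Truncated EM, with an explicit constant step size, comes within $\epsilon\sigma$ of $\pm\mu$ and stays there after*

$$\mathcal O\left(\frac{f(\lambda_0)-f^*}{\alpha^{4+\theta}\epsilon^2}\right)$$

*iterations. Here $\theta>0$ is arbitrary, and the constant depends only on $B,\sigma,\mu,\theta$.*

For $B>1$, the choice $\theta=2(B-1)$ gives (1.1) with probability one and without the logarithm. The conditions $\mu\ne0$ and $B>1$ do not appear in [8], but Section 5 shows that the exact form (1.1) is false without them. Our formal result, Theorem 4.3, covers all $\mu$ and $B$.

Some ingredients have precedents. Symmetrizing over two independent samples is the classical proof of Chebyshev's correlation inequality, and [7] uses it for this model. Lower bounds on truncated variances by anti-concentration appear in [2, 7]. Tracking monotone scalar iterates follows [3, 9], and the upper bound $J\le1$ in (3.5) below is contained in [9, Lemma 1]. Our contribution is the two-sided factorization and the proof it yields.

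## 2 Background

### 2.1 Truncated mixture model

Dividing $x,\lambda,\mu$ by $\sigma$ leaves $\alpha$ and $f-f^*$ unchanged and divides the step size by $\sigma^2$. We therefore take $\sigma=1$ and put $b=B/\sigma$. As in [8], the parameter $\lambda$ ranges over $[-b,b]$. By symmetry we assume $0\le\mu\le b$.

Let $S:\mathbb R\to[0,1]$ be a measurable truncation function and $\varphi$ the standard normal density. Put

$$d\nu(x)=S(x)\varphi(x)\,dx,\qquad Z(\lambda)=\int\cosh(\lambda x)\,d\nu(x).$$

The mixture with means $\pm\lambda$ has density $e^{-\lambda^2/2}\cosh(\lambda x)\varphi(x)$. Its truncation is therefore the law $\cosh(\lambda x)\,d\nu(x)/Z(\lambda)$, whose expectation we denote by $\mathbb E_{\lambda,S}$. The surviving mass is $\alpha=e^{-\mu^2/2}Z(\mu)$, assumed positive. Since $\cosh z$ increases with $|z|$,

$$0<Z(0)\le Z(\lambda)\le Z(b),\qquad \alpha\le Z(b). \tag{2.1}$$

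### 2.2 Likelihood and accuracy

Up to an additive constant, the population negative log-likelihood is the even function

$$f(\lambda)=\log Z(\lambda)-\mathbb E_{\mu,S}[\log\cosh(\lambda x)].$$

Its minimum is $f^*=f(\mu)$. We call $\lambda$ *$\epsilon$-accurate* if $\big||\lambda|-\mu\big|\le\epsilon$. For $\epsilon>b$ every point is $\epsilon$-accurate, so we assume $0<\epsilon\le b$. We write

$$\ell=\max(\mu,\epsilon).$$

## 3 Gradient-Truncated EM

Let $h_\lambda(x)=x\tanh(\lambda x)$. Gaussian tails justify differentiating $f$ under the integral sign, and the rule of [8] reads

$$\lambda_{t+1}=\lambda_t-\eta f'(\lambda_t),\qquad f'(\lambda)=\mathbb E_{\lambda,S}[h_\lambda]-\mathbb E_{\mu,S}[h_\lambda]. \tag{3.1}$$

With $H(x,y)=\cosh(bx)\cosh(by)$, define

$$V_\pm=\iint(x^2-y^2)^2H^{\pm1}\,d\nu(x)\,d\nu(y),\qquad m=\frac{V_-}{4Z(b)^2},\qquad M=\frac{V_+}{4Z(0)^2}.$$

These positive numbers depend only on $S$ and $b$.

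**Lemma 3.1.** *For $|\lambda|\le b$ we have $f'(\lambda)=\lambda(\lambda^2-\mu^2)\,w(\lambda)$ with $m\le w(\lambda)\le M$. Consequently,*

$$\frac m4(\lambda^2-\mu^2)^2\le f(\lambda)-f^*\le\frac M4(\lambda^2-\mu^2)^2. \tag{3.2}$$

*Proof.* For $|\xi|\le b$ put $p=\frac{\lambda+\xi}2$, $q=\frac{\lambda-\xi}2$, $u=x+y$ and $v=x-y$. The product-to-sum formulas give

$$
\begin{aligned}
\cosh\lambda x\cosh\xi y-\cosh\xi x\cosh\lambda y&=\sinh pu\,\sinh qv+\sinh pv\,\sinh qu,\\
\cosh\lambda x\cosh\xi y+\cosh\xi x\cosh\lambda y&=\cosh pu\,\cosh qv+\cosh pv\,\cosh qu .
\end{aligned}
$$

Let $\psi(z)=\sinh(z)/z$, with $\psi(0)=1$, and let $K_\xi=\frac12[\psi(pu)\psi(qv)+\psi(pv)\psi(qu)]$. The first line says

$$\cosh\lambda x\cosh\xi y-\cosh\xi x\cosh\lambda y=\tfrac12(\lambda^2-\xi^2)(x^2-y^2)K_\xi. \tag{3.3}$$

Since $1\le\psi\le\cosh$, the second line gives

$$1\le K_\xi\le\tfrac12(\cosh\lambda x\cosh\xi y+\cosh\xi x\cosh\lambda y)\le H. \tag{3.4}$$

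Divide (3.3) by $(\lambda-\xi)\cosh\lambda x\cosh\lambda y$ and let $\xi\to\lambda$. Together with (3.4) at $\xi=\lambda$, this yields

$$h_\lambda(x)-h_\lambda(y)=\lambda(x^2-y^2)J,\qquad J=\frac{K_\lambda}{\cosh\lambda x\cosh\lambda y}\in[H^{-1},1]. \tag{3.5}$$

Now write the gradient as a double integral:

$$f'(\lambda)=\frac1{Z(\lambda)Z(\mu)}\iint\big(h_\lambda(x)-h_\lambda(y)\big)\cosh\lambda x\cosh\mu y\;d\nu(x)\,d\nu(y).$$

Average it with the same integral with $x$ and $y$ exchanged. Substituting (3.3) at $\xi=\mu$ and (3.5), we obtain

$$f'(\lambda)=\lambda(\lambda^2-\mu^2)\cdot\frac1{4Z(\lambda)Z(\mu)}\iint(x^2-y^2)^2K_\mu J\;d\nu(x)\,d\nu(y).$$

Since $H^{-1}\le K_\mu J\le H$, the factor after the dot lies in $[m,M]$ by (2.1). Integrating from $\mu$ to $|\lambda|$ gives (3.2). $\square$

## 4 Convergence of population Gradient-Truncated EM

We first bound $m$ and $M$ in terms of the surviving mass.

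**Lemma 4.1.** *For every $\theta>0$ there are $c,C>0$, depending only on $b$ and $\theta$, such that $M\ge c\,\alpha^4$ and $M/m\le C\alpha^{-\theta}$.*

*Proof.* The measure $\cosh(bx)\,d\nu(x)$ has total mass $Z(b)\ge\alpha$ and density at most $e^{b|x|-x^2/2}\le e^{b^2/2}$. Let $r=\alpha e^{-b^2/2}/8$. For each $y$, the set of $x$ with $\big||x|-|y|\big|<r$ has length at most $4r$, so it carries at most half of the mass. Outside this set, $(x^2-y^2)^2\ge(|x|-|y|)^4\ge r^4$. Hence

$$V_+\ge\tfrac12r^4Z(b)^2.$$

This gives both $M\ge c\,\alpha^4$ and $V_+\ge c\,\alpha^6$.

For $\tau>0$, Hölder's inequality gives

$$V_+^{1+\tau}\le V_-\Big(\iint(x^2-y^2)^2H^{1+2/\tau}\,d\nu\,d\nu\Big)^{\tau},\qquad Z(b)^{1+\tau}\le Z(0)\Big(\int\cosh^{1+1/\tau}(bx)\,d\nu\Big)^{\tau}.$$

Since $S\le1$, the integrals in parentheses are bounded by finite Gaussian integrals that depend only on $b$ and $\tau$. Therefore

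$$\frac Mm=\frac{V_+}{V_-}\cdot\frac{Z(b)^2}{Z(0)^2}=\mathcal O\big(V_+^{-\tau}Z(b)^{-2\tau}\big)=\mathcal O(\alpha^{-8\tau}).$$

Take $\tau=\theta/8$. $\square$

The theorem in [8] does not specify a step size. We use

$$\eta_*=\frac1{2b^2M}=\frac{1}{b^2\,\mathrm{Var}_{b,S}(x^2)\;\big(\mathbb E_{0,S}[\cosh bx]\big)^2}.$$

It does not involve $\mu$, and it requires only model expectations like the one that (3.1) evaluates at every step.

**Lemma 4.2.** *Let $0<\eta\le\eta_*$ and $0<\lambda_0\le b$. Then each iterate of (3.1) lies between its predecessor and $\mu$. If $\lambda_t$ is not $\epsilon$-accurate, then*

$$t<\frac2{\eta m\ell^2}\log\left(\frac{|\lambda_0-\mu|}{\epsilon}\max\Big(1,\frac\mu{\lambda_0}\Big)\right).$$

*Proof.* Consider one step from $\lambda\in[0,b]$ to $\lambda'$. Put $k=\eta\,w(\lambda)(\lambda+\mu)$, so that $\eta m(\lambda+\mu)\le k\le1/b$. By Lemma 3.1,

$$\lambda'-\mu=(1-k\lambda)(\lambda-\mu),\qquad \lambda'=(1-k\lambda+k\mu)\,\lambda .$$

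As $0\le k\lambda\le1$, the first claim follows.

Suppose $\lambda_t$ is not $\epsilon$-accurate. Then no earlier iterate is either. Put $\gamma=\eta m\ell^2\le\frac12$, and consider any step before time $t$.

If $\lambda_0>\mu$, then $\lambda>\mu+\epsilon\ge\ell$, so $k\lambda\ge\gamma$ and the error contracts:

$$\lambda'-\mu\le(1-\gamma)(\lambda-\mu)\le\frac{\lambda-\mu}{1+\gamma}.$$

If $\lambda_0<\mu$, then $\mu>\epsilon$, so $\ell=\mu$ and $k\mu\ge\gamma$. Now the relative error contracts:

$$\frac{\mu-\lambda'}{\lambda'}=\frac{1-k\lambda}{1-k\lambda+k\mu}\cdot\frac{\mu-\lambda}\lambda\le\frac1{1+\gamma}\cdot\frac{\mu-\lambda}{\lambda}.$$

In both cases,

$$\epsilon<|\lambda_t-\mu|\le|\lambda_0-\mu|\max(1,\mu/\lambda_0)\,(1+\gamma)^{-t}.$$

Take logarithms and use $\log(1+\gamma)\ge\gamma/2$. $\square$

Thus the unmodified rule converges from every nonzero point. The origin is a fixed point, so a bound valid for all $\lambda_0$ needs some perturbation. The proof in [8] uses the random perturbations of [5]. A single deterministic shift suffices for us: start from

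$$\hat\lambda_0=\lambda_0\ \text{ if }|\lambda_0|\ge\epsilon,\qquad \hat\lambda_0=\epsilon\ \text{ otherwise.}$$

**Theorem 4.3.** *Let $\lambda_0\in[-b,b]$, and let $\hat\lambda_t$ be the iterates of (3.1) from $\hat\lambda_0$ with step size $\eta_*$. For every $\theta>0$ there is a constant $C$, depending only on $b$ and $\theta$, such that $\hat\lambda_t$ is $\epsilon$-accurate for all*

$$t\ \ge\ C\min\left\{\frac{f(\lambda_0)-f^*}{\alpha^{4+\theta}\,\ell^4\,\epsilon^2},\ \ \frac{\log(2b/\epsilon)}{\alpha^{\theta}\,\ell^2}\right\}. \tag{4.1}$$

*In particular, if $\mu\ne0$ and $B>1$, then*

$$\mathcal O\left(\frac{f(\lambda_0)-f^*}{\alpha^{2(B+1)}\epsilon^2}\right)$$

*iterations suffice, with a constant depending only on $B,\sigma,\mu$. Hence (1.1) holds for every $\delta$ and $\Delta_f$.*

*Proof.* Since $f$ is even, we may assume $\lambda_0\ge0$. Put $d=|\lambda_0-\mu|$ and suppose that $\hat\lambda_t$ is not $\epsilon$-accurate. Then $|\hat\lambda_0-\mu|>\epsilon$. If the shift took place, this forces $\mu>2\epsilon$, so the shift was towards $\mu$. In either case $\epsilon<|\hat\lambda_0-\mu|\le d$, and so $\mu/\hat\lambda_0\le1+d/\epsilon\le2d/\epsilon$. Lemma 4.2 gives

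$$t<\frac{4b^2}{\ell^2}\cdot\frac Mm\cdot\log\frac{2d^2}{\epsilon^2}.$$

The second bound in (4.1) follows from $d\le b$ and Lemma 4.1.

For the first bound, note that $\lambda_0+\mu\ge\max(\mu,d)\ge\ell$. Hence (3.2) gives $f(\lambda_0)-f^*\ge m\ell^2d^2/4$. Using $\log 2z\le z$, we get

$$t<\frac{16\,b^2}{M}\Big(\frac Mm\Big)^2\,\frac{f(\lambda_0)-f^*}{\ell^4\epsilon^2}.$$

Lemma 4.1, applied with $\theta/2$, completes the proof of (4.1). For the last claim, use $\ell\ge\mu$ and take $\theta=2(B-1)$. $\square$

The second bound in (4.1) shows that convergence is linear whenever $\mu\ne0$. Since $\ell\ge\epsilon$, it also gives (1.1) for **all** $\mu$ and $B$, with a constant independent of $\mu$, once $f(\lambda_0)-f^*$ and $\Delta_f$ are replaced by their maxima with $1$.

## 5 Examples

This section is not part of the proof. It shows why (1.1) needs the qualifications made above.

Take $\sigma=1$ and $\delta=\frac12$. Differentiating (3.1) gives $f''(\mu)=\mathrm{Var}_{\mu,S}(h_\mu)$, and the true mean is a repelling fixed point if $\eta f''(\mu)>2$. A step size chosen without knowledge of $\mu$ must avoid this for every $\mu\in[0,B]$. We call such a step size *stable*.

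**The constant must depend on $\mu$, and $\mu=0$ must be excluded.** Let $S\equiv1$ and fix $B$. Take $0\le\mu\le\epsilon$, $\lambda_0=3\epsilon$ and $\Delta_f=1$. By (3.2), $f(\lambda_0)-f^*=\mathcal O(\epsilon^4)$. The expression in (1.1) therefore tends to $0$ with $\epsilon$, although $\lambda_0$ is not $\epsilon$-accurate. In fact stable step sizes are $\mathcal O(1)$ and $f'=\mathcal O(\epsilon^3)$ on $[0,3\epsilon]$, so $\Omega(\epsilon^{-2})$ iterations are needed.

**The exponent $2(B+1)$ requires $B>1$.** Fix $B\le1$, let $R\to\infty$ and put $a=e^{-R^2}$. Let $S$ be the indicator of $[0,a]\cup I$, where $I\subset[R,R+1]$ is an interval of standard Gaussian measure $a^5e^{-3BR/4}$. Then $Z(\lambda)=\Theta(a)$ on $[-B,B]$, and $\alpha=\Theta(a)$.

First take $\mu=B/2$, $\lambda_0=B/4$, $\epsilon=B/8$ and $\Delta_f=f(\lambda_0)-f^*$. Apply Lemma 3.1 with $B/2$ in place of $b$. Then $V_+=\mathcal O(a^6+a^6R^4e^{-BR/4})=\mathcal O(a^6)$, so both $f'$ and $f-f^*$ are $\mathcal O(a^4)$ on $[-B/2,B/2]$. Thus (1.1) allows only $\mathcal O(1)$ iterations, and meeting it requires $\eta=\Omega(a^{-4})$.

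Such a step size is not stable. Indeed, for $\mu=B$ the interval $I$ has truncated probability $\Theta(a^4e^{BR/4})=o(1)$. Since $h_\mu\ge1$ on $I$ and $h_\mu=o(1)$ on $[0,a]$, we get $f''(\mu)=\Omega(a^4e^{BR/4})$, and so $\eta f''(\mu)\to\infty$.

**The step size implicit in [8] is too small.** Applying [5] with the smoothness bound of [8] amounts to taking $\eta=\Theta(\alpha^{2(B+1)})$. Fix any $B$ and let $S$ be the indicator of $[0,a]$, with $a\to0$. Take $\mu=B/2$, $\lambda_0=B/4$, $\epsilon=B/8$ and $\Delta_f=1$. Again $\alpha=\Theta(a)$, and $f'$ and $f-f^*$ are $\mathcal O(a^4)$. The bound (1.1) then allows $\mathcal O(a^4\log^4(1/a)/\eta)$ iterations. In that time the iterate moves by $o(1)$, even if every step is perturbed by $\mathcal O(\eta)$. This is why our step size $\eta_*$ is adapted to $S$.

## 6 Conclusion

In dimension one, truncation changes the likelihood gradient only through a positive weight multiplying $\lambda(\lambda^2-\mu^2)$. Global convergence of Gradient-Truncated EM and its iteration bound follow from this fact by elementary estimates. In higher dimensions, truncation can create additional fixed points [7], so the argument does not extend directly. We have also not addressed the finite-sample iteration.
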